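\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand*{\remaend}{\hfill$\diamond$}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Jc}{\mathbb{I}}
\newcommand*{\defined}{\triangleq}
\renewcommand*{\epsilon}{\varepsilon}

\begin{document}

\title[Elementary Asymptotics for GPD Processes]{Generalized Pareto Processes and Elementary Likelihood Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the estimation theorem of Desmettre, de~Kock, Ruckdeschel and Seifried for the autoregressive generalized Pareto (ARGP) process.
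For every shape $\xi>-1/2$, the marginal model is $L_2$-differentiable, and the estimators of shape, scale and persistence are strongly consistent and jointly asymptotically normal.
Serial dependence is handled by one identity: the transition operator multiplies every variance by the persistence parameter.
The moving endpoint of the support is handled by coordinates in which the random part of the log-likelihood is concave.
The argument covers all signs of $\xi$ at once and applies to the global maximizer of the likelihood.
\end{abstract}

\maketitle

\section{Introduction}

\paragraph{\textit{Motivation: Fitting a Dynamic GPD Model.}}
\citet{DKRS} introduced the ARGP process to describe redemptions from mutual funds.
It is a Markov chain with a persistence parameter $\beta$ whose stationary law is a generalized Pareto distribution (GPD) with shape $\xi$ and scale $\sigma$.
Their main result, Theorem~5.1, justifies a simple fitting procedure: estimate $(\xi,\sigma)$ by maximum likelihood, ignoring the dependence, and estimate $\beta$ by counting downward steps.

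A proof must deal with two difficulties.
The observations are dependent, and the support of the GPD moves with the parameter.
The second is the more serious one.
For $\xi\le0$, every fixed neighborhood of the true parameter eventually contains points of likelihood zero, so the Hessian of the log-likelihood cannot converge uniformly there.

\medskip
\paragraph{\textit{Three Structural Features.}}
Our proof rests on the following observations.
First, two conditionally independent successors of a stationary state have the law of a pair that is equal with probability $\beta$ and independent otherwise.
This yields stationarity, ergodicity and a central limit theorem.
Second, the GPD densities are monotone, so consistency follows from convergence of the empirical distribution function.
Third, in the coordinates $(\xi,\sigma)/(1+\xi)$, the random part of the negative Hessian is an integral of positive semidefinite matrices.
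For a lower bound, the part of this integral near the endpoint can simply be dropped, and a lower bound is all that the rate $n^{-1/2}$ requires.

\medskip
\paragraph{\textit{Related Work.}}
The proof in \citet{DKRS} is an outline.
It treats $L_2$-differentiability separately for $\xi\ge0$ and $\xi<0$, refers to suitable versions of the maximum likelihood estimator (MLE), and invokes a central limit theorem for mixing sequences.
The passage from the score to the estimator is not carried out.

That passage is laborious in the existing literature, which goes back to \citet{Smith}.
For independent data and compact parameter sets, \citet{BS} use bracketing entropy and Lipschitz estimates; they work out the generalized extreme value family and indicate the GPD case.
\citet{DFH} expand the likelihood equations in three sign cases, using a Gaussian approximation of the tail quantile process.
The closest results are those of \citet{DPR} on the global GPD maximizer; see also \citet{TS} for time series.
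Our Proposition~\ref{PropCurv} plays the role of Proposition~2.1 in \citet{DPR}, and a division into a global and a local step also appears in \citet{ZS}.
The papers on threshold exceedances allow data that are only approximately GPD, which we do not consider.
For the ARGP theorem, we need no entropy bounds, quantile approximations, third derivatives or sign cases.

The ARGP process is a monotone transform of the Pareto process of \citet{YAR}, for which \citet{Ferreira} obtains consistent and asymptotically normal estimators.
Studying a chain through its copula and maximal correlation is standard; see \citet{DNO} and \citet{LP}.
We borrow the martingale decomposition of \citet{GL}, the differentiability argument of \citet{Hajek} (compare \citealp[Lemma~7.6]{vdV}), the averaged density familiar from Hellinger consistency proofs (compare \citealp{vdG}), the quantile identity of \citet{Pickands}, and the use of a maximum of order $o(\sqrt n)$ from \citet{Owen}.
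The contribution of this article is the first and third observation above, which we have not seen elsewhere, and the proof they make possible.

\medskip
\paragraph{\textit{Organization of the Article.}}
Section~\ref{SectModel} fixes the setting.
Section~\ref{SectLimit} deals with the dependence and Section~\ref{SectLik} with the likelihood.
The theorem is stated and proved in Section~\ref{SectEst}.
Section~\ref{SectScope} shows that the conventions made explicit in our statement are necessary, and Section~\ref{SectConcl} sums up.

\section{The ARGP Model}\label{SectModel}

\paragraph{\textit{GPD Marginals.}}
Let $\Theta\defined(-1/2,\infty)\times(0,\infty)$.
For $\theta=(\xi,\sigma)^\top\in\Theta$ and $x\in S_\theta\defined\{x>0:\sigma+\xi x>0\}$, the cumulative hazard, cdf and density of the GPD are
\[
\Lambda_\theta(x)\defined\int_0^x\frac{ds}{\sigma+\xi s},\qquad
G_\theta\defined1-e^{-\Lambda_\theta},\qquad
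g_\theta\defined\sigma^{-1}e^{-(1+\xi)\Lambda_\theta}.
\]
We set $g_\theta=0$ outside $S_\theta$.
For $x>0$, the value $g_\theta(x)$ is nonincreasing in $x$ and continuous in $\theta$.
This includes the case $\sigma+\xi x=0$, since for $\xi<0$ we have $g_\theta(x)=\sigma^{-1}(1+\xi x/\sigma)_+^{-1-1/\xi}$ with a positive exponent.
If $X\sim G_\theta$, then $Y\defined\Lambda_\theta(X)$ is standard exponential and
\begin{equation}\label{eq:exp}
X=\sigma\int_0^Ye^{\xi z}\,dz,\qquad \sigma+\xi X=\sigma e^{\xi Y}.
\end{equation}
The true parameter is denoted by $\theta_0$, and $G$, $g$, $S$ refer to it.

\medskip
\paragraph{\textit{Dynamics.}}
Let $\beta\in[0,1)$, $\bar\beta\defined1-\beta$, and
\[
f^\ast(u)\defined\frac{u}{\beta+\bar\beta u}\quad\text{for }u\in(0,1],\qquad f\defined G^{-1}\circ f^\ast\circ G.
\]

\begin{definition}[ARGP Process]\label{DefARGP}
Let $X_0$ have any distribution on $S$.
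Let $U_t\sim{\rm Bernoulli}(\beta)$ and $\epsilon_t\sim G$ for $t\in\N$, all these variables being independent.
The \textit{ARGP process} is given by $X_t\defined f(X_{t-1})$ if $U_t=1$, and by $X_t\defined\min\{f(X_{t-1}),\epsilon_t\}$ if $U_t=0$.
\end{definition}

Almost surely the process stays in $S$.
With $X_t^\ast\defined G(X_t)$ and $Z_t\defined U_t+(1-U_t)G(\epsilon_t)$, the recursion reads
\begin{equation}\label{eq:rec}
X_t^\ast=\min\{f^\ast(X^\ast_{t-1}),Z_t\},\qquad P(Z_t>u)=1-\bar\beta u\quad(0\le u<1).
\end{equation}
The map $f^\ast$ is nondecreasing and satisfies $f^\ast(u)\ge u$.

\medskip
\paragraph{\textit{Standard Tools.}}
Apart from Birkhoff's ergodic theorem and basic facts on integration and weak convergence, we use three results.
\begin{itemize}
\item If $\{D_t\}$ is a stationary, ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{t=1}^nD_t$ converges in law to $\mathcal N(0,\E D_1^2)$ \citep{Billingsley}.
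\item Probability densities satisfy $\int p\log(p/q)\ge\frac12\|p-q\|_1^2$ (Pinsker's inequality).
\item In $L_2$, convergence almost everywhere together with convergence of the norms implies convergence in norm (Riesz's lemma).
\end{itemize}

\section{Limit Theorems for the ARGP Process}\label{SectLimit}

\paragraph{\textit{Two Successors of One State.}}
Let $Th(x)\defined\E[h(X_1)\mid X_0=x]$ be the transition operator, and let $\|\cdot\|$ be the norm of $L_2(G)$.

\begin{proposition}[Variance Identity]\label{PropVar}
If $X_0\sim G$, the ARGP process is stationary and ergodic.
For every centered $h\in L_2(G)$,
\begin{equation}\label{eq:var}
\|Th\|^2=\beta\|h\|^2.
\end{equation}
\end{proposition}

\begin{proof}
Construct a second successor $\tilde X_1$ of $X_0$ from an independent copy of $Z_1$.
Let $0\le u\le u'<1$.
As $X_0^\ast$ is uniform, $P(f^\ast(X_0^\ast)>u')=(1-u')/(1-\bar\beta u')$, so \eqref{eq:rec} gives
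\begin{align*}
P(X_1^\ast>u,\ \tilde X_1^\ast>u')
&=\frac{1-u'}{1-\bar\beta u'}\,(1-\bar\beta u)(1-\bar\beta u')\\
&=\beta(1-u')+\bar\beta(1-u)(1-u').
\end{align*}
By symmetry this determines the joint law.
It is the mixture, with weights $\beta$ and $\bar\beta$, of two equal and of two independent uniform variables.
Hence $X_1\sim G$, which is stationarity, and
\[
\|Th\|^2=\E h(X_1)h(\tilde X_1)=\beta\|h\|^2.
\]
Since $Th$ is again centered, $\|T^jh\|=\beta^{j/2}\|h\|$ for all $j$.

If $B\in\sigma(X_{m+j},X_{m+j+1},\dots)$, the Markov property gives $P(B\mid X_0,\dots,X_m)-P(B)=T^jh(X_m)$ for a centered $h$ with $\|h\|\le1$.
Thus $|P(A\cap B)-P(A)P(B)|\le\beta^{j/2}$ for all $A\in\sigma(X_0,\dots,X_m)$.
The process is therefore mixing, and hence ergodic.
\end{proof}

\paragraph{\textit{Time Averages.}}
For a Borel function $\phi\colon S^2\to\R^d$, let $\mu(\phi)$ be the mean of $\phi(X_0,X_1)$ under the stationary law.

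\begin{proposition}\label{PropLimit}
Let $\bar\phi_n\defined n^{-1}\sum_{t=1}^n\phi(X_{t-1},X_t)$.
For every initial distribution on $S$ we have:
\begin{enumerate}
\item[(a)] If $\mu(|\phi|)<\infty$, then $\bar\phi_n\to\mu(\phi)$ almost surely.
\item[(b)] If $\mu(|\phi|^2)<\infty$, then $\sqrt n\,(\bar\phi_n-\mu(\phi))$ has a centered normal limit.
\end{enumerate}
\end{proposition}

\begin{proof}
Iterating \eqref{eq:rec} yields
\[
X_t^\ast=\min\Big\{(f^\ast)^t(X_0^\ast),\ \min_{1\le s\le t}(f^\ast)^{t-s}(Z_s)\Big\}.
\]
Almost surely $Z_s\le X_0^\ast$ for some $s$, and from then on the first entry is redundant because $f^\ast(u)\ge u$.
The process thus eventually coincides with a stationary one driven by the same $\{Z_t\}$, and we may assume $X_0\sim G$.
Now (a) is the ergodic theorem.

For (b), the Cram\'er--Wold device lets us take $d=1$ and $\mu(\phi)=0$.
Put $\phi_1(x)\defined\E[\phi(X_0,X_1)\mid X_0=x]$.
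By \eqref{eq:var}, the series $h\defined\sum_{j\ge0}T^j\phi_1$ converges in $L_2(G)$, and $h-Th=\phi_1$.
Hence
\begin{equation}\label{eq:mart}
D_t\defined\phi(X_{t-1},X_t)+h(X_t)-h(X_{t-1})
\end{equation}
defines stationary, ergodic, square integrable martingale differences.
Their $n$-th partial sum differs from $n\bar\phi_n$ by $h(X_n)-h(X_0)$, which is bounded in $L_2$.
The martingale central limit theorem completes the proof.
\end{proof}

Let $G_n$ be the empirical cdf of $X_1,\dots,X_n$, and write $G_n[h]$ and $G[h]$ for the integrals of $h$.
By (a), $G_n[h]\to G[h]$ almost surely for each integrable $h$.
In particular $G_n\to G$ at all rational points, so monotonicity and the continuity of $G$ give
\begin{equation}\label{eq:GC}
\|G_n-G\|_\infty\to0\quad\text{almost surely.}
\end{equation}

\section{The Likelihood of the Marginals}\label{SectLik}

\subsection{Coordinates and Smoothness}

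\paragraph{\textit{A Change of Parameters.}}
The map $\theta\mapsto\eta\defined\theta/(1+\xi)$ is a diffeomorphism of $\Theta$ onto $H\defined(-1,1)\times(0,\infty)$, with inverse $\theta=\eta/(1-\eta_1)$.
We use $\theta$ and $\eta$ interchangeably as labels.
Put $v(s)\defined(s,1)^\top$ and $k(\eta)\defined\log(1-\eta_1)-\log\eta_2$.
A point $x>0$ lies in $S_\eta$ if and only if $\eta^\top v(x)>0$, and then
\begin{equation}\label{eq:key}
\log g_\eta(x)=k(\eta)-\int_0^x\frac{ds}{\eta^\top v(s)}.
\end{equation}
The first term is free of $x$, and the second is concave in $\eta$.
All gradients below are taken in $\eta$, and $\psi_\eta\defined\nabla\log g_\eta$ is the score.

\medskip
\paragraph{\textit{Moments.}}
By \eqref{eq:exp}, the substitution $z=\Lambda_\theta(s)$ turns $v(s)/(\sigma+\xi s)$ into
\[
w(z)\defined\Big(\int_0^ze^{-\xi u}\,du,\ \ \sigma^{-1}e^{-\xi z}\Big)^\top.
\]
Differentiating \eqref{eq:key} and then substituting, we get for $X\sim G_\theta$
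\begin{equation}\label{eq:derivs}
\begin{aligned}
\psi_\eta(X)&=-(1+\xi)\,(1,\sigma^{-1})^\top+(1+\xi)^2\int_0^Yw\,dz,\\
-\nabla^2\log g_\eta(X)&=(1+\xi)^2\operatorname{diag}(1,-\sigma^{-2})+2(1+\xi)^3\int_0^Yww^\top dz.
\end{aligned}
\end{equation}
Since $\xi>-1/2$, each point of $\Theta$ has a neighborhood on which
\begin{equation}\label{eq:dom}
|w(z)|\le Ce^{\kappa z}\quad\text{for constants }C<\infty,\ \kappa\in(0,1/2).
\end{equation}
So $w(Y)$ and the score are square integrable, and the Hessian is integrable.
From $\E e^{-aY}=1/(1+a)$ for $a>-1$ we compute $\E w(Y)=(1,\sigma^{-1})^\top/(1+\xi)$ and
\[
\E w(Y)w(Y)^\top=\frac1{(1+\xi)(1+2\xi)}
\begin{pmatrix}2&\sigma^{-1}\\ \sigma^{-1}&(1+\xi)\sigma^{-2}\end{pmatrix}.
\]
By Fubini's theorem, $\E\int_0^Yh\,dz=\E h(Y)$ for $h\ge0$.
Thus \eqref{eq:derivs} gives $\E\psi_\eta(X)=0$ and
\begin{equation}\label{eq:J}
-\E\nabla^2\log g_\eta(X)=\frac{(1+\xi)^2}{1+2\xi}
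\begin{pmatrix}5+2\xi&2\sigma^{-1}\\ 2\sigma^{-1}&\sigma^{-2}\end{pmatrix}.
\end{equation}
This matrix is positive definite because $5+2\xi>4$.
We write $J$ for its value at the true parameter $\eta_0$, and $\psi\defined\psi_{\eta_0}$.

\begin{proposition}[Smoothness]\label{PropDQM}
The map $\eta\mapsto\sqrt{g_\eta}\in L_2((0,\infty),dx)$ is Fr\'echet differentiable on $H$.
Its derivative is $d_\eta\defined\frac12\psi_\eta\sqrt{g_\eta}$, extended by zero outside $S_\eta$.
\end{proposition}

\begin{proof}
As $\eta'\to\eta$, we have $d_{\eta'}(x)\to d_\eta(x)$ whenever $\eta^\top v(x)\ne0$, which excludes at most one $x$.
Moreover, $\|d_\eta\|_2^2=\frac14\E|\psi_\eta(X)|^2$ is continuous in $\eta$ by \eqref{eq:derivs}, \eqref{eq:dom} and dominated convergence.
By Riesz's lemma, $\eta\mapsto d_\eta$ is continuous in $L_2$.

Let $\eta+\delta\in H$ and $\eta^\top v(x)\neq0$.
The affine function $\tau\mapsto(\eta+\tau\delta)^\top v(x)$ has at most one zero.
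So $\tau\mapsto\sqrt{g_{\eta+\tau\delta}(x)}$ is continuous on $[0,1]$, and away from that zero it has the continuous derivative $\delta^\top d_{\eta+\tau\delta}(x)$.
This derivative is integrable in $\tau$ for almost every $x$, because $\int_0^1\|d_{\eta+\tau\delta}\|_2^2\,d\tau<\infty$.
The fundamental theorem of calculus and Minkowski's inequality now give
\[
\big\|\sqrt{g_{\eta+\delta}}-\sqrt{g_\eta}-\delta^\top d_\eta\big\|_2
\le|\delta|\int_0^1\|d_{\eta+\tau\delta}-d_\eta\|_2\,d\tau=o(|\delta|).\qedhere
\]
\end{proof}

\subsection{Location of the Maxima}
Treating the observations as independent leads to the criterion $L_n(\eta)\defined G_n[\log g_\eta]\in[-\infty,\infty)$.

\begin{proposition}[Localization]\label{PropCons}
Almost surely, every sequence $\{\eta_n\}$ in $H$ with $L_n(\eta_n)\ge L_n(\eta_0)$ for all $n$ converges to $\eta_0$.
\end{proposition}

\begin{proof}
The function $m_n\defined\log\frac12(g_{\eta_n}+g)$ is nonincreasing on $S$.
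A nonincreasing density on $(0,\infty)$ is at most $1/x$ at $x$, so
\[
|m_n(x)|\le b(x)\defined|\log(g(x)/2)|+|\log x|.
\]
Here $G[b]<\infty$, because $\log g(X)$ is affine in $Y$ and $|\log X|\le|\log(\sigma_0Y)|+|\xi_0|Y$ by \eqref{eq:exp}.
The truncation of $m_n$ at $\pm N$ has variation at most $2N$, so integration by parts yields
\[
|(G_n-G)[m_n]|\le2N\|G_n-G\|_\infty+(G_n+G)[(b-N)_+],\qquad N\in\N.
\]
The right side does not involve $\eta_n$.
Letting first $n\to\infty$ and then $N\to\infty$, we see that $(G_n-G)[m_n]\to0$ outside a null set that does not depend on the sequence.

Concavity of the logarithm gives $G_n[m_n]\ge\frac12(L_n(\eta_n)+L_n(\eta_0))\ge G_n[\log g]$.
With Pinsker's inequality,
\[
\tfrac18\|g_{\eta_n}-g\|_1^2\le G[\log g-m_n]\le(G_n-G)[m_n]-(G_n-G)[\log g]\to0.
\]
Since $G$ is strictly increasing on $S$, the quantiles of $G_{\eta_n}$ converge to those of $G$.
Finally, the median and the upper quartile determine the parameter continuously, because by \eqref{eq:exp}
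\[
\frac{G_\theta^{-1}(3/4)}{G_\theta^{-1}(1/2)}=1+2^\xi,\qquad
G_\theta^{-1}(1/2)=\sigma\int_0^{\log2}e^{\xi z}\,dz.\qedhere
\]
\end{proof}

\subsection{Curvature}
Let $M_n\defined\max_{1\le t\le n}X_t$.
The criterion $L_n$ is finite exactly on $H_n\defined\{\eta\in H:\eta^\top v(M_n)>0\}$, which is an open convex set containing $\eta_0$.
On this set, \eqref{eq:key} gives
\begin{equation}\label{eq:Jn}
J_n(\eta)\defined-\nabla^2L_n(\eta)
=-\nabla^2k(\eta)+2\int_0^{M_n}\frac{v(s)v(s)^\top}{(\eta^\top v(s))^3}\,(1-G_n(s))\,ds.
\end{equation}
The integrand is positive semidefinite.
We write $\succeq$ for the corresponding order on symmetric matrices.

\begin{proposition}[Curvature]\label{PropCurv}
There are a constant $c>0$ and a closed ball $B\subset H$ around $\eta_0$ such that almost surely:
\begin{enumerate}
\item[(a)] For all large $n$, we have $J_n\succeq cI$ on $B\cap H_n$.
\item[(b)] For each $R>0$, the ball $\{|\eta-\eta_0|\le R/\sqrt n\}$ eventually lies in $H_n$, and the supremum of $|J_n-J|$ over it tends to zero.
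\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $K\in S$, let $J^K(\eta)$ be the right side of \eqref{eq:Jn} with $K$ and $G$ in place of $M_n$ and $G_n$.
By Fubini's theorem, $J^K(\eta_0)\to J$ as $K\uparrow\sup S$.
Fix $K$ and $c>0$ with $J^K(\eta_0)\succeq3cI$.
Choose $B$ so small that, for $\eta\in B$, the function $\eta^\top v$ is uniformly bounded away from zero on $[0,K]$ and $J^K(\eta)\succeq2cI$.
Eventually $M_n>K$.
Dropping the integral over $(K,M_n)$ from \eqref{eq:Jn} then gives
\[
J_n(\eta)\succeq J^K(\eta)-C'\|G_n-G\|_\infty I\qquad\text{for }\eta\in B\cap H_n,
\]
with a constant $C'$.
Now apply \eqref{eq:GC}.

(b) Let $a(s)\defined(1+s)/\eta_0^\top v(s)$.
Then $a(X)=(1+\xi_0)(w_1+w_2)(Y)$ is square integrable, so $G_n[a^2]$ converges.
This forces $a(X_n)^2/n\to0$, and hence $\max_{1\le t\le n}a(X_t)=o(\sqrt n)$.
As a ratio of affine functions, $a$ is monotone.
Thus for $|\eta-\eta_0|\le R/\sqrt n$ and $0\le s\le M_n$,
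\[
\Big|\frac{\eta^\top v(s)}{\eta_0^\top v(s)}-1\Big|\le\frac{R}{\sqrt n}\max\{a(0),a(M_n)\}\to0.
\]
So the ball eventually lies in $H_n$.
Uniformly on it, the integral in \eqref{eq:Jn} lies, in the order $\succeq$, between $1-o(1)$ and $1+o(1)$ times its value at $\eta_0$.
The claim follows because $\nabla^2k$ is continuous and $J_n(\eta_0)\to J$ by Proposition~\ref{PropLimit}(a).
\end{proof}

\section{Parameter Estimation}\label{SectEst}

The MLE $\hat\theta_n$ is the maximizer of $\prod_{t=1}^ng_\theta(X_t)$ over all of $\Theta$; if there is no unique maximizer, we assign it a fixed value.
The estimator of the persistence parameter is
\[
\hat\beta_n\defined1-\frac2n\sum_{t=1}^n\Jc(X_t<X_{t-1}).
\]
We can now prove Theorem~5.1 of \citet{DKRS}.

\begin{theorem}\label{MainThm}
Consider an ARGP process with $\xi_0>-1/2$, $\sigma_0>0$, $\beta\in[0,1)$ and any initial distribution on $S$.
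\begin{enumerate}
\item[(a)] The marginal model $\{G_\theta:\theta\in\Theta\}$ is $L_2$-differentiable.
Along almost every path, uniformly for bounded $\delta\in\R^2$,
\[
n\big(L_n(\eta_0+\delta/\sqrt n)-L_n(\eta_0)\big)=\sqrt n\,\delta^\top G_n[\psi]-\tfrac12\delta^\top J\delta+o(1).
\]
\item[(b)] Almost surely, the likelihood has a unique maximizer for all large $n$, and $\hat\theta_n\to\theta_0$.
Moreover, $\sqrt n\,(\hat\theta_n-\theta_0)$ has a centered normal limit.
\item[(c)] Almost surely $\hat\beta_n\to\beta$, and $\sqrt n\,(\hat\theta_n-\theta_0,\hat\beta_n-\beta)$ has a centered normal limit in $\R^3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement leaves three points implicit: $L_2$-differentiability refers to the marginals, as it does in the original proof; $\beta$ is less than one; and the process does not start at an endpoint of the support.
Section~\ref{SectScope} shows that the assertion is false without these conventions.
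\remaend
\end{remark}

\begin{proof}
(a) The first claim is Proposition~\ref{PropDQM}, transferred from $\eta$ to $\theta$ by the chain rule.
The second follows from Taylor's formula and Proposition~\ref{PropCurv}(b).

(b) By Proposition~\ref{PropCons}, almost surely the set $\{L_n\ge L_n(\eta_0)\}$ lies in $B\cap H_n$ for all large $n$.
The continuous function $e^{L_n}$ attains its maximum over the compact ball $B$ at some $\hat\eta_n$, which is then a global maximizer.
It is unique, since $L_n$ is strictly concave on $B\cap H_n$ by Proposition~\ref{PropCurv}(a).
It converges to $\eta_0$ by Proposition~\ref{PropCons}.

As $H_n$ is open and convex, we have $\nabla L_n(\hat\eta_n)=0$ and
\[
G_n[\psi]=\bar J_n\,(\hat\eta_n-\eta_0),\qquad
\bar J_n\defined\int_0^1J_n\big(\eta_0+\tau(\hat\eta_n-\eta_0)\big)\,d\tau.
\]
The score is centered and square integrable, so $\sqrt n\,G_n[\psi]$ has a centered normal limit by Proposition~\ref{PropLimit}(b).
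Proposition~\ref{PropCurv}(a) shows that eventually $|\hat\eta_n-\eta_0|\le|G_n[\psi]|/c=O_P(n^{-1/2})$.
Hence $\bar J_n\to J$ in probability by Proposition~\ref{PropCurv}(b).
With $Q$ the Jacobian of $\eta\mapsto\theta$ at $\eta_0$, we conclude that
\begin{equation}\label{eq:lin}
\sqrt n\,(\hat\theta_n-\theta_0)=QJ^{-1}\sqrt n\,G_n[\psi]+o_P(1).
\end{equation}

(c) Since $f^\ast(u)\ge u$, a downward step occurs at time $t$ exactly when $Z_t<X_{t-1}^\ast$.
Under the stationary law this has probability $\int_0^1\bar\beta u\,du=\bar\beta/2$.
Thus $\hat\beta_n\to\beta$ by Proposition~\ref{PropLimit}(a).
Joint normality follows from \eqref{eq:lin} and Proposition~\ref{PropLimit}(b), applied to
\[
\phi(x,y)\defined\big(QJ^{-1}\psi(y),\ \bar\beta-2\,\Jc(y<x)\big).\qedhere
\]
\end{proof}

\section{Scope of the Theorem}\label{SectScope}

Nothing in this section is needed for the proof above.

\medskip
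\paragraph{\textit{Joint Laws.}}
Part~(a) cannot be extended from the marginals to the law of consecutive observations.

\begin{proposition}
For $0<\beta<1$, the stationary law of $(X_0,X_1)$ is nowhere continuous in $\theta$ with respect to total variation.
In particular, it is nowhere $L_2$-differentiable.
\end{proposition}

\begin{proof}
The map $f=f_\theta$ is real analytic on $S_\theta$ and satisfies $e^{\Lambda_\theta(f_\theta(x))}-1=(e^{\Lambda_\theta(x)}-1)/\beta$.
Expanding at zero gives
\[
f_\theta(x)=\frac x\beta-\frac{(1-\xi)\bar\beta}{2\sigma\beta^2}\,x^2+O(x^3).
\]
So for $\theta'=(\xi',\sigma)^\top$ with $\xi'\neq\xi$, the maps $f_\theta$ and $f_{\theta'}$ agree at no more than countably many points of $S_\theta\cap S_{\theta'}$.
The event $\{X_0\in S_\theta,\ X_1=f_\theta(X_0)\}$ has probability at least $\beta$ under $\theta$.
It has probability zero under $\theta'$, where $X_1$ equals either $f_{\theta'}(X_0)$ or $\epsilon_1$.
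\end{proof}

\paragraph{\textit{Boundary Cases.}}
If $\beta=1$, or if $\beta>0$ and $X_0=0$, the path is constant and $\theta$ cannot be estimated consistently.

There remains a start at the right endpoint $x_+\defined-\sigma_0/\xi_0$, with $\xi_0<0$ and $0<\beta<1$.
Let $\hat\theta_n$ be any maximizer of the likelihood, and put $W_n\defined\sqrt n\,(\hat\theta_n-\theta_0)^\top v(x_+)$.
On $\{U_1=1\}$ we have $X_1=x_+$, so a positive likelihood forces $W_n>0$.
Given $\{U_1=0\}$, the sequence $X_1,X_2,\dots$ is stationary, and \eqref{eq:lin} gives $W_n=\sqrt n\,G_n[\chi]+o_P(1)$ with $\chi\defined v(x_+)^\top QJ^{-1}\psi$.
The function $\chi$ is not zero, since $\psi'(x)=v(x)/(\eta_0^\top v(x))^2$.
For $\phi(x,y)=\chi(y)$, formula~\eqref{eq:mart} reads $D_1=\tilde\chi(X_1)-T\tilde\chi(X_0)$ with $\tilde\chi\defined\sum_{j\ge0}T^j\chi\ne0$.
By \eqref{eq:var}, the conditional limit variance is $\bar\beta\|\tilde\chi\|^2>0$.

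Hence any weak limit of $W_n$ is nondegenerate and gives $[0,\infty)$ mass at least $\beta+\bar\beta/2>1/2$.
It cannot be a centered normal law.

\section{Conclusion}\label{SectConcl}

The estimation theorem for the ARGP process follows from the variance identity~\eqref{eq:var}, the monotonicity of the GPD densities, and the representation~\eqref{eq:key} of their logarithms.
In the treatment of the MLE, the dynamics enter only through a strong law of large numbers and a central limit theorem for the score.
Parts~(a) and~(b) of Theorem~\ref{MainThm} therefore hold, with the same proof, for every stationary ergodic sequence with GPD marginals of shape $\xi_0>-1/2$ whose score satisfies the central limit theorem.

\begin{thebibliography}{99}

\bibitem[arXiv:2510.14637(2025)]{TS}
\textit{Accurate Bayesian inference for tail risk extrapolation in time series} (2025). Preprint, arXiv:2510.14637.

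\bibitem[Billingsley(1961)]{Billingsley}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \textit{Proc. Amer. Math. Soc.} 12, 788--792.

\bibitem[B\"ucher and Segers(2017)]{BS}
B\"ucher, A. and Segers, J. (2017). On the maximum likelihood estimator for the generalized extreme-value distribution. \textit{Extremes} 20, 839--872.

\bibitem[Darsow et~al.(1992)]{DNO}
Darsow, W.~F., Nguyen, B. and Olsen, E.~T. (1992). Copulas and Markov processes. \textit{Illinois J. Math.} 36, 600--642.

\bibitem[Desmettre et~al.(2017)]{DKRS}
Desmettre, S., de Kock, J., Ruckdeschel, P. and Seifried, F.~T. (2017). Generalized Pareto processes and liquidity. arXiv:1702.06993.

\bibitem[Dombry et~al.(2025)]{DPR}
Dombry, C., Padoan, S.~A. and Rizzelli, S. (2025). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method. arXiv:2310.06720, version of April 2025.

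\bibitem[Drees et~al.(2004)]{DFH}
Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. \textit{Ann. Appl. Probab.} 14, 1179--1201.

\bibitem[Ferreira(2012)]{Ferreira}
Ferreira, M. (2012). On the extremal behavior of a Pareto process: an alternative for ARMAX modeling. \textit{Kybernetika} 48, 31--49.

\bibitem[Gordin and Lif\v{s}ic(1978)]{GL}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for stationary Markov processes. \textit{Soviet Math. Dokl.} 19, 392--394.

\bibitem[H\'ajek(1972)]{Hajek}
H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \textit{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 175--194.

\bibitem[Longla and Peligrad(2012)]{LP}
Longla, M. and Peligrad, M. (2012). Some aspects of modeling dependence in copula-based Markov chains. \textit{J. Multivariate Anal.} 111, 234--240.

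\bibitem[Owen(1990)]{Owen}
Owen, A. (1990). Empirical likelihood ratio confidence regions. \textit{Ann. Statist.} 18, 90--120.

\bibitem[Pickands(1975)]{Pickands}
Pickands, J. (1975). Statistical inference using extreme order statistics. \textit{Ann. Statist.} 3, 119--131.

\bibitem[Smith(1985)]{Smith}
Smith, R.~L. (1985). Maximum likelihood estimation in a class of nonregular cases. \textit{Biometrika} 72, 67--90.

\bibitem[van de Geer(1993)]{vdG}
van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \textit{Ann. Statist.} 21, 14--44.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Yeh et~al.(1988)]{YAR}
Yeh, H.-C., Arnold, B.~C. and Robertson, C.~A. (1988). Pareto processes. \textit{J. Appl. Probab.} 25, 291--301.

\bibitem[Zhang and Shaby(2020)]{ZS}
Zhang, L. and Shaby, B. (2020). Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. arXiv:2008.06400.

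\end{thebibliography}

\end{document}
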